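\documentclass[journal,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}

\begin{document}

\title{A Short Proof of the Regret Bound for\\ User Preference Learning Based Edge Caching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Jiang, Ma, Bennis, Zheng, and You for edge caching in a fog radio access network (F-RAN). We prove it from first principles, in the model of the original analysis, by one telescoping sum and one comparison of two sets. Because requests are counted directly and each prediction error is charged at most once, the learning term also improves by the factor $M\varphi U_{\max}/U_{\min}$, where $M\varphi$ is the total cache size and $U_{\min},U_{\max}$ bound the number of users. The original analysis idealizes the cache replacement step. We show by example that the bound can fail for the printed replacement algorithm, and by a short invariant that it holds after two small changes.
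\end{abstract}

\section{Introduction}

Repeated downloads of the same contents consume much of the fronthaul capacity of a wireless network. A fog radio access network (F-RAN) relieves this load by storing contents at fog access points (F-APs) close to the users. The caches are small and future demand is unknown, so the contents must be chosen from predictions. The price of doing so is measured by the regret, that is, the hit rate lost against a cache that knows the demand.

Several regret guarantees for caching are available. In \cite{Li}, contents were replaced according to popularity forecasts, and the regret was shown to be sublinear. In \cite{Yang}, location-dependent demand was learned by ridge regression. Adversarial requests were treated in \cite{Paschos}, and untrusted predictions were added in \cite{Mhaisen}. These results concern other models and policies than that of Jiang \emph{et al.} \cite{Jiang}, who learn one preference model per user by the proximal follow-the-regularized-leader (FTRL-Proximal) method \cite{MS}. Their main result \cite[Theorem 4]{Jiang}, in notation recalled below, is
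\begin{multline}\label{eq:source}
R(D)\le\frac{U_{\max}M\varphi}{D}\bigg[\frac{U_{\max}}{U_{\min}}
\Big(W_{\max}G_{\max}\sqrt{2D}+\tau_{\max}\Big)\\
+\frac{2T}{U_{\max}}\bigg].
\end{multline}

The only earlier proof of \eqref{eq:source} known to us is the one in \cite[Appendices B--D]{Jiang}. It begins by quoting an online learning estimate, which is obtained in \cite[Corollary 1]{McM10} from a general theorem on implicit and composite updates. It then bounds the normalized popularity error, and bounds the hit rate of each period through the largest error in that period. Finally, it undoes the normalization and replaces the largest error by the sum of all errors. However, neither the normalization nor the largest error is needed. The first costs a factor $U_{\max}/U_{\min}$, and the second a factor $M\varphi$.

This paper makes three contributions.
\begin{enumerate}
\item We prove \eqref{eq:source} without these two detours and without quoting any regret theorem. The ingredients are known: the comparison of the predicted and the real best contents occurs in \cite[Appendix C]{Jiang}, and the telescoping sum is a specialization of McMahan's FTRL analysis \cite{McM10,McM17}. The simplification is that they suffice by themselves.
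\item We remove both factors from the learning term.
\item We prove the same bound for a queue whose priorities count down, which is the kind of queue proposed, but not analyzed, in \cite{Jiang}. This takes two changes to \cite[Algorithm 1]{Jiang}, and we show that neither can be omitted.
\end{enumerate}

Section II sets up the model, and Section III describes the policy. The bounds are stated in Section IV. Section V gives the two examples, and Section VI concludes. Appendices A--C contain the whole proof of \eqref{eq:source}, while Appendix D serves only the third contribution.

\section{System Model}

\subsection{Edge Caching Scenario}

A region has $M$ F-APs, each with room for $\varphi$ contents of equal size. Together they act as one cache of size $C=M\varphi\ge1$. In period $t=1,\dots,T$, the users are labeled $1,\dots,U_t$, with $1\le U_{\min}\le U_t\le U_{\max}$. They issue requests $d=1,\dots,D_t$, and $D=\sum_tD_t\ge1$. As in \cite{Jiang}, no user requests a content twice, and all requests for a content fall in one period.

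At request $d$ of period $t$, let $p_{t,u,d}$ be the real request probability of user $u$ for the content being requested. It is zero if $u$ requested that content earlier. The real popularity in \cite{Jiang} is the average $P_{t,d}$ of these numbers. We use their sum,
\begin{equation}
n_{t,d}=U_tP_{t,d}=\sum_{u=1}^{U_t}p_{t,u,d}.
\end{equation}
Call $d$ a \emph{first request} if its content has not been requested before. As in \cite[Section V-B]{Jiang}, the value of $n_{t,d}$ at a first request is identified with the number of requests that the content receives.

\subsection{Regret Formulation}

Let $A_t$ consist of the $C$ first requests of period $t$ with the largest $n_{t,d}$, or of all first requests if there are fewer than $C$. Ties are broken arbitrarily. The optimal policy of \cite{Jiang} holds these contents throughout the period, and so obtains
\begin{equation}
h_t^*=\sum_{d\in A_t}n_{t,d}
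\end{equation}
hits. A policy credited with $h_t$ hits in period $t$ has overall hit rate $\sum_th_t/D$ and regret
\begin{equation}\label{eq:regret}
R(D)=\frac1D\,\mathbb{E}\sum_{t=1}^T(h_t^*-h_t).
\end{equation}
The parameters in \eqref{eq:source} are deterministic. Our estimates hold for every realization of the requests, so their distribution plays no role.

\section{The Learning Based Edge Caching Policy}

\subsection{Policy Description}

Each request comes with a prediction $\hat n_{t,d}$ of $n_{t,d}$. Define $B_t$ in the same way as $A_t$, with $\hat n$ in place of $n$. The policy analyzed in \cite[Appendix C]{Jiang} stores each content of $B_t$ after its first request and keeps it for the rest of the period. We call it the \emph{ranking policy}. It can be run online by keeping the $C$ contents with the largest first-request predictions seen so far in the period.

In \cite{Jiang}, this policy is credited with the \emph{nominal count}
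\begin{equation}\label{eq:nominal}
h_t=\sum_{d\in B_t}\lfloor\hat n_{t,d}-1\rfloor .
\end{equation}
Its \emph{actual count} of hits depends on the real demand and satisfies
\begin{equation}\label{eq:actual}
h_t\ge\sum_{d\in B_t}(n_{t,d}-1).
\end{equation}
We prove \eqref{eq:source} for both counts.

\subsection{Content Popularity Prediction}

The prediction is $\hat n_{t,d}=\sum_{u=1}^{U_t}\hat p_{t,u,d}$. If user $u$ requested the content before request $d$, then $\hat p_{t,u,d}=0$, which is exact. Otherwise, $\hat p_{t,u,d}$ is computed from the feature vector $\boldsymbol x$ of the content and the current parameter vector $\w$ of the user, and we call $(t,d)$ a \emph{sample} of $u$. The formula in \cite{Jiang} is $1/(1+e^{-\w^\top\boldsymbol x})$, but its form will not matter.

\subsection{User Preference Learning}

Number the samples of user $u$ by $k=1,\dots,K_u$, so that $K_u\le D$. The parameter $\w_u^{(k)}$ used at sample $k$ lies in a compact convex set $\mathcal E\subset\mathbb R^N$ of Euclidean diameter at most $W_u$. After the prediction, a convex loss $L_{u,k}\ge0$ on $\mathcal E$ is revealed, with
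\begin{equation}\label{eq:loss}
|\hat p_{t,u,d}-p_{t,u,d}|\le L_{u,k}(\w_u^{(k)}),
\end{equation}
together with a subgradient $\g_u^{(k)}$ at $\w_u^{(k)}$ of norm at most $G_u$. In \cite[Appendix B]{Jiang}, the absolute error itself is taken to be the convex loss, which is the case of equality in \eqref{eq:loss}. Its convexity is not automatic for a sigmoid. When $p_{t,u,d}\in\{0,1\}$, however, \eqref{eq:loss} also admits the convex logistic loss, by the standard inequality $z\le-\ln(1-z)$.

Let $\psi$ be a continuous convex penalty with $\min_{\mathcal E}\psi=0$. Put $s_k=G_u\sqrt{2k}/W_u$, so that $s_0=0$ and $1/s_k$ is the learning rate for $k\ge1$. Starting from $V_0=\psi$, FTRL-Proximal sets
\begin{align}
V_k(\w)&=V_{k-1}(\w)+\langle\g_u^{(k)},\w-\w_u^{(k)}\rangle\nonumber\\
&\qquad+\frac{s_k-s_{k-1}}2\|\w-\w_u^{(k)}\|^2,\label{eq:ftrl}
\end{align}
where $\w_u^{(k)}$ minimizes $V_{k-1}$ over $\mathcal E$.\footnote{If $W_uG_u=0$, the parameter is left at $\w_u^{(1)}$. The subgradient inequality then gives $L_{u,k}(\w_u^{(k)})\le L_{u,k}(\w)$ for all $\w\in\mathcal E$, so \eqref{eq:user} below is immediate.} With $\psi$ the $L1$ and $L2$ penalty, this is the objective in \cite[Eq.~(12)]{Jiang} up to an additive constant. Let $\w_u^*\in\mathcal E$ and $\tau_u$ satisfy
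\begin{equation}\label{eq:tau}
\psi(\w_u^*)+\sum_{k=1}^{K_u}L_{u,k}(\w_u^*)\le\tau_u .
\end{equation}
The maxima of $W_u,G_u,\tau_u$ over the users are $W_{\max},G_{\max},\tau_{\max}$.

The learning estimate on which \cite{Jiang} relies concerns $\psi=0$, a tuned scalar learning rate, and an update after every sample \cite[Corollary 1]{McM10}. In that case $\tau_u$ has the same meaning as in \cite{Jiang}. Allowing $\psi\ne0$ is an extension, and it must be paid for in \eqref{eq:tau}, since a large enough $L1$ weight keeps the learner from moving. The threshold-triggered retraining and the per-coordinate rates in the pseudocode of \cite{Jiang} are analyzed neither there nor here.

\section{Performance Analysis}

We bound the total prediction error, bound the lost hits by that error, and add up. Throughout,
\begin{equation}
\Gamma=W_{\max}G_{\max}\sqrt{2D}+\tau_{\max}.
\end{equation}

\subsection{An Upper Bound on the Prediction Error}

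\begin{theorem}\label{th:error}
The predictions of Section III satisfy
\begin{equation}
\sum_{t=1}^T\sum_{d=1}^{D_t}|\hat n_{t,d}-n_{t,d}|\le U_{\max}\Gamma .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix A.
\end{IEEEproof}

Nothing is divided by $U_t$, so $U_{\min}$ does not appear.

\subsection{A Lower Bound on the Number of Cache Hits}

Let $\kappa=2$ for the nominal count and $\kappa=1$ for the actual count.

\begin{theorem}\label{th:hits}
For arbitrary predictions and every period $t$, the ranking policy satisfies
\begin{equation}\label{eq:hits}
h_t\ge h_t^*-\kappa C-\sum_{d=1}^{D_t}|\hat n_{t,d}-n_{t,d}| .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix B.
\end{IEEEproof}

Each slot thus loses one hit to a first request, and at most one more to the rounding in \eqref{eq:nominal}. Beyond that, a prediction error of one request costs at most one hit, whatever the cache size.

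\subsection{The Regret Bound}

\begin{theorem}\label{th:main}
For either count, the ranking policy satisfies
\begin{equation}\label{eq:main}
R(D)\le\frac{U_{\max}\Gamma+\kappa M\varphi T}{D}.
\end{equation}
In particular, \eqref{eq:source} holds.
\end{theorem}
\begin{IEEEproof}
The argument is in Appendix C.
\end{IEEEproof}

The learner enters only through Theorem \ref{th:error}. Hence \eqref{eq:main} also holds for any other learner whose expected total absolute error is at most $\Gamma$ per user, which is the estimate used in \cite[Appendix B]{Jiang}.

When the other parameters are fixed, the right-hand side of \eqref{eq:main} tends to zero as $D\to\infty$, which is the asymptotic conclusion of \cite{Jiang}. The bound is more informative when $T$ grows with $D$, since even the optimal hit rate is at most $CU_{\max}T/D$.

\subsection{The Regret Bound With Countdown Priorities}

Unlike the ranking policy, \cite[Algorithm 1]{Jiang} lowers the priority of a content at each hit and reconsiders a content at each miss. A related rule, based on known numbers of remaining references, was proposed in \cite{Yu}. We analyze the following \emph{countdown policy}, in which the cache is initially empty and each of the $C$ slots has a real-valued counter.
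\begin{itemize}
\item At the start of a period, set all counters to zero.
\item At a hit, subtract one from the counter of that slot.
\item At a miss $d$, compare $\hat n_{t,d}-1$ with the smallest counter. If it is larger, store the content in that slot and set the counter to $\hat n_{t,d}-1$.
\end{itemize}
This is \cite[Algorithm 1]{Jiang}, with priorities multiplied by $U_t$, except for two changes. That algorithm has no reset, and it compares $\hat n_{t,d}$ with the smallest counter, although it then stores $\hat n_{t,d}-1$.

Predictions at later requests now matter. For this subsection, let $n_{t,d}$ equal, for every $d$, the number of requests for the content from request $d$ onward, including $d$. This holds, for instance, when $p_{t,u,d}$ is the indicator that $u$ issues one of these requests.

\begin{theorem}\label{th:queue}
The actual hits of the countdown policy satisfy \eqref{eq:hits} with $\kappa=1$ for arbitrary predictions. With the predictions of Section III, they satisfy \eqref{eq:main} with $\kappa=1$, and hence \eqref{eq:source}.
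\end{theorem}
\begin{IEEEproof}
The argument is in Appendix D.
\end{IEEEproof}

\section{Numerical Examples}

We show that \eqref{eq:source} can fail for the actual hits if either change is left out. Take $C=1$ and three users. Let $\mathcal E$ be a single point and give all contents the same features, so that $W_{\max}=0$ and the sigmoid has one value, say $q=0.99$. Let $p_{t,u,d}$ be the indicator just described, and use the absolute loss. The right-hand side of \eqref{eq:source} is then $(3\tau_{\max}+2T)/D$.

\emph{The admission test.} Let $T=1$, and let each user in turn request a content $f$ and then a content $f'$. Then $D=6$ and $h_1^*=3$, and we may take $\tau_{\max}=0.06$. The six predictions are $3q,3q,2q,2q,q,q$. Each one after the first exceeds its predecessor minus one. Under the test of \cite[Algorithm 1]{Jiang}, the two contents therefore evict each other at every step, and there is no hit. The regret is $1/2$, whereas the bound is $2.18/6<0.37$. Thus \eqref{eq:source} is a theorem about the policy analyzed in \cite{Jiang}, and is false for the pseudocode taken literally.

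\emph{The reset.} Use the corrected test but no reset, and let $T=10$. The first period has a single request, which leaves the counter at $3q-1$. Each later period brings one new content, requested by all three users. The values offered are $3q-1$, $2q-1$, and $q-1$, so nothing more is admitted. Here $D=\sum_th_t^*=28$, and we may take $\tau_{\max}=0.99+27\cdot0.01=1.26$. The regret is $1$, whereas the bound is $23.78/28<0.85$.

\section{Conclusions}

We have derived the regret bound of \cite{Jiang} from a telescoping sum and a comparison of two sets. Counting requests directly shortens the proof and removes the factor $M\varphi U_{\max}/U_{\min}$ from the learning term. One further invariant gives the same bound for a countdown queue with a corrected admission test and a periodic reset. Like the original analysis, ours assumes convex losses, immediate feedback, and demand for each content that is confined to one period.

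\appendices

\section{Proof of Theorem \ref{th:error}}

Fix a user, omit the index $u$, and write $\w_k,\g_k$ for $\w_u^{(k)},\g_u^{(k)}$. All minima are over $\mathcal E$. The function
\[
V_{k-1}(\w)+\frac{s_k-s_{k-1}}2\|\w-\w_k\|^2
\]
is $s_k$-strongly convex, and $\w_k$ minimizes both of its terms. It is therefore at least $\min V_{k-1}+\frac{s_k}2\|\w-\w_k\|^2$ on $\mathcal E$.\footnote{If $\boldsymbol v$ minimizes an $s$-strongly convex $Q$ on $\mathcal E$, then for $0<\theta<1$ we have $Q(\boldsymbol v)\le(1-\theta)Q(\boldsymbol v)+\theta Q(\w)-\frac s2\theta(1-\theta)\|\w-\boldsymbol v\|^2$. Subtract $Q(\boldsymbol v)$, divide by $\theta$, and let $\theta\to0$.} Adding $\langle\g_k,\w-\w_k\rangle$ and completing the square gives
\[
\min V_k\ge\min V_{k-1}-\frac{G^2}{2s_k}.
\]
Telescope from $\min V_0=0$ and use $\sum_{k\le K}k^{-1/2}\le2\sqrt K$. This yields the first inequality in
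\begin{align*}
-WG\sqrt{K/2}&\le V_K(\w^*)\\
&\le\psi(\w^*)+\sum_{k=1}^K\langle\g_k,\w^*-\w_k\rangle+\frac{s_KW^2}2\\
&\le\tau-\sum_{k=1}^KL_k(\w_k)+WG\sqrt{K/2}.
\end{align*}
The second follows from \eqref{eq:ftrl} and $\|\w^*-\w_k\|\le W$, and the third from the subgradient inequality and \eqref{eq:tau}. Hence
\begin{equation}\label{eq:user}
\sum_{k=1}^KL_k(\w_k)\le WG\sqrt{2K}+\tau\le\Gamma .
\end{equation}
Sum over the at most $U_{\max}$ users, and apply \eqref{eq:loss} and the triangle inequality. \hfill$\square$

\section{Proof of Theorem \ref{th:hits}}

Omit the index $t$ and put $e_d=\hat n_d-n_d$. For a set $S$ of requests, write $\hat n(S)$ and $e(S)$ for the sums over $S$. By the choice of $B$,
\[
\hat n(B)\ge\hat n(A)=h^*+e(A).
\]
The nominal count \eqref{eq:nominal} is at least $\hat n(B)-2C$, and the actual count \eqref{eq:actual} is at least $\hat n(B)-e(B)-C$. So $h^*-h$ is at most
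\[
2C-e(A)\qquad\text{or}\qquad C+e(B)-e(A),
\]
respectively. In both expressions every $e_d$ has coefficient $-1$, $0$, or $1$, which gives \eqref{eq:hits}. \hfill$\square$

\section{Proof of Theorem \ref{th:main}}

Summing \eqref{eq:hits} over $t$ and applying Theorem \ref{th:error} gives
$\sum_t(h_t^*-h_t)\le U_{\max}\Gamma+\kappa CT$, and \eqref{eq:main} follows from \eqref{eq:regret}. The right-hand side of \eqref{eq:source} equals
\[
\frac1D\left(\frac{CU_{\max}}{U_{\min}}\,U_{\max}\Gamma+2CT\right).
\]
This is at least the right-hand side of \eqref{eq:main}, because $\Gamma\ge0$, $CU_{\max}\ge U_{\min}$, and $\kappa\le2$. \hfill$\square$

\section{Proof of Theorem \ref{th:queue}}

Fix a period and keep the notation of Appendix B. For $0\le j\le C$, let $Z_j$ be the number of hits so far in the period plus the sum of the $j$ largest counters. Initially $Z_j=0$.

No $Z_j$ ever decreases. A hit adds one to the number of hits and lowers the sum of the $j$ largest counters by at most one. A miss $d$ keeps the $C$ largest numbers among the old counters and $\hat n_d-1$. The latter fact also shows that, at a miss,
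\[
Z_{j+1}^{\rm after}\ge Z_j^{\rm before}+\hat n_d-1\qquad(j<C).
\]
The members of $A$ are first requests, hence misses. Apply this inequality to them in order of arrival, with $j=0,\dots,|A|-1$. At the end of the period,
\[
Z_{|A|}\ge\hat n(A)-|A|\ge h^*+e(A)-C.
\]

A slot last filled at request $d$ of the period has since served exactly $n_d-1$ hits, so its final counter is $e_d$. A slot not filled during the period has served no hit, because contents of earlier periods are not requested again, so its counter is zero. Different slots are filled at different requests. Therefore $Z_{|A|}=h+e(J)$ for some set $J$ of requests, and
\[
h^*-h\le C+e(J)-e(A)\le C+\sum_d|e_d|.
\]
This is \eqref{eq:hits} with $\kappa=1$, and Appendix C now applies unchanged. \hfill$\square$

\end{document}
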